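# Refraction at an interface can make one open-loop control steer arbitrarily many states in uniformly small time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayen, Bouali and Bourdin observed that, for spatially heterogeneous dynamics, a short perturbation of the control may completely change the behavior of a trajectory at a transverse crossing. We study what such perturbations can achieve when one bounded open-loop control drives many initial states. We work in dimension $n\ge2$, near a point of a smooth interface that finitely many control values cross transversally, in both directions and with opposite velocities. Under a curvature condition, we prove that every orientation-preserving diffeomorphism sending a small ball of radius $\delta$ around this point into itself is uniformly approximated on that ball by flows of duration at most $C\delta$, if and only if a rank condition holds. The constant $C$ depends neither on the diffeomorphism nor on the accuracy. The rank condition is expressed through the jump conditions of the hybrid maximum principle. For reversible systems in which pairs of points are accessible, we prove that all finite ensembles near the point can be steered exactly, in a small time independent of their cardinality, if and only if the ratio of the normal velocities on the two sides depends on the control at points arbitrarily close by. Two pairs of control values suffice for this in any dimension. Both properties are impossible for Lipschitz dynamics.

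**Key words.** Heterogeneous dynamics, needle-like perturbations, ensemble controllability, hybrid maximum principle.

**MSC codes.** 34A38, 93B05, 49K15.

## 1. Introduction

### 1.1. General context

Consider a control system that is $L$-Lipschitz in the state. During a time $T$, an open-loop control changes the distance between two trajectories by a factor between $e^{-LT}$ and $e^{LT}$. A needle-like perturbation therefore acts on neighboring trajectories almost as a translation. In particular it cannot correct an unknown error on the initial state, which is one reason for using feedback.

For *spatially heterogeneous dynamics*, the state space is divided into regions, each with its own control system. The hybrid maximum principle (in short, HMP) for this setting is studied in [4, 5, 13], using in part the augmentation technique of [9]. Bayen, Bouali and Bourdin [5, Section 3.4 and Appendix C] showed by two counterexamples that an $\mathrm L^1$-small perturbation of the control can change the sequence of regions visited, or suppress a transverse crossing. They obtained the HMP by leaving the control unperturbed near the crossing times.

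This raises the question of what the excluded perturbations can do. We show that, under explicit conditions, they can rearrange the neighboring trajectories almost arbitrarily.

### 1.2. Earlier work on ensembles driven by one control

For smooth driftless systems, Agrachev and Sarychev [1] proved that, for each $N$, a generic pair of vector fields steers any $N$ distinct points to any others. They also obtained approximate controllability on groups of diffeomorphisms [2]. Related interpolation and approximation theorems appear in [3, 8, 10, 15], and minimal approximation times are studied in [7]. These works concern Lipschitz vector fields. With bounded controls, the estimate above then excludes any bound on the time that is uniform over ensembles or diffeomorphisms.

It is known in robotics that discontinuities can help open-loop control. Contacts reduce uncertainty in sensorless manipulation [11], walls allow one to rearrange particles receiving the same input [16], and saltation matrices can be tuned to stabilize periodic orbits [14, 18]. We are not aware of an earlier result giving universal steering by bounded open-loop controls in a time independent of the number of points and of the accuracy.

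### 1.3. Framework and contributions of the present work

We work near a point $\bar x$ of a smooth interface. We use finitely many control values that cross it transversally and come in pairs with opposite velocities at $\bar x$. All trajectories are unique and none slides along the interface.

- **Continuum of states (Theorem 3.1).** Under a curvature condition, orientation-preserving diffeomorphisms are approximable on the ball of radius $\delta$ in time $C\delta$ if and only if no nontrivial costate satisfies the jump conditions of the HMP for all these control values at once. A drift is allowed if it can be cancelled at $\bar x$. The order $\delta$ is already needed to move a single point across the ball.
- **Finite ensembles (Theorem 3.2).** For reversible systems in which pairs of points are accessible, exact small-time controllability holds uniformly in the number of points if and only if the refraction ratio depends on the control at points arbitrarily close to $\bar x$.
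- **Regular solutions (Corollary 3.3).** Under the conditions of Theorem 3.1, modifying a nominal control for a time $O(\delta)$ at its crossing corrects all initial errors of size $\delta$ at once, to any accuracy and without measurement. The final time changes by $O(\delta)$.

Both theorems rest on one mechanism. Crossing the interface with one control value and returning with another contracts an ensemble by a fixed factor in the normal direction, in a time proportional to its thickness. Arbitrarily strong contractions thus take a bounded time. A complicated maneuver can then be performed at a microscopic scale, where it is short, and magnified afterwards. The main difficulty is to keep control of the distortion over an unbounded number of crossings.

### 1.4. Organization of the paper

Section 2 presents the setting and two elementary lemmas. Section 3 contains the main results, with comments and examples. Theorems 3.1 and 3.2 are proved in Appendices A and B.

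## 2. Preliminaries

### 2.1. The hybrid control system and its words

Let $n\ge2$ and let $F:\mathbb R^n\to\mathbb R$ be smooth (that is, $\mathrm C^\infty$), with $F(\bar x)=0$ and $\nabla F(\bar x)\ne0$. Set $X_-:=\{F<0\}$, $X_+:=\{F>0\}$ and $\Sigma:=\{F=0\}$. We consider

$$
\dot x=h(x,u),\qquad u\in\mathrm U\subset\mathbb R^m,\qquad h(x,u):=h_\pm(x,u)\ \text{ for }x\in X_\pm, \tag{HS}
$$

where $h_-$ and $h_+$ are smooth on $\mathbb R^n\times\mathbb R^m$. We write $\mathbb B_\delta$ for the closed ball of center $\bar x$ and radius $\delta$, and $\mathrm{Diff}^+$ for the group of smooth orientation-preserving diffeomorphisms of $\mathbb R^n$.

Fix control values $\omega_{\pm1},\dots,\omega_{\pm r}\in\mathrm U$ and set

$$
A_k:=h_-(\cdot,\omega_k),\quad B_k:=h_+(\cdot,\omega_k),\quad a_k:=\langle\nabla F,A_k\rangle,\quad b_k:=\langle\nabla F,B_k\rangle .
$$

Throughout the paper we assume that, for $k=1,\dots,r$,

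$$
a_k(\bar x)>0,\quad b_k(\bar x)>0,\quad A_{-k}(\bar x)=-A_k(\bar x),\quad B_{-k}(\bar x)=-B_k(\bar x). \tag{T}
$$

The function $\rho_k:=b_k/a_k$ on $\Sigma$ is the *refraction ratio* of $\omega_k$. The system is called *reversible* if $A_{-k}=-A_k$ and $B_{-k}=-B_k$ on a neighborhood of $\bar x$.

Near $\bar x$, each $\omega_k$ has unique solutions in the sense of Filippov [12], and they meet $\Sigma$ at most once. For $k\ge1$ and $t\ge0$, let $\varphi^k_t$ and $\varphi^k_{-t}$ be the flows of $\omega_k$ and $\omega_{-k}$ during time $t$.

**Definition 2.1.** A *word* is a piecewise constant control with values among the $\omega_k$. We identify it with its flow $g=\varphi^{k_p}_{t_p}\cdots\varphi^{k_1}_{t_1}$. Its *length* is its duration $|g|:=\sum|t_i|$. It is *regular at* $x$ if the trajectory from $x$ lies outside $\Sigma$ at the initial time, the final time and all switching times.

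In the proofs we use coordinates $x=(z,y)\in\mathbb R^{n-1}\times\mathbb R$ with $\bar x=0$ and $y=F$ near $0$, and we call $y$ the *height*. After shrinking its domain, this chart extends to a diffeomorphism of $\mathbb R^n$.

Only short trajectories near $0$ matter. We may thus assume that $\Sigma=\{y=0\}$, and that all fields are uniformly close to their values at $0$ and constant outside a ball. Every word is then a bi-Lipschitz homeomorphism of $\mathbb R^n$ that moves points by $O(|g|)$. It is regular on an open set of full measure, on which it is smooth. The *frozen system* is obtained by replacing all fields with their values at $0$.

### 2.2. Saltation matrices and round trips

For $z\in\Sigma$, let $S_k(z)$ be the linear map that fixes $\Sigma$ pointwise and sends $A_k(z)$ to $B_k(z)$. It multiplies heights by $\rho_k(z)$. Differentiating the crossing time gives the classical rule [12, 14]: the derivative of the flow acquires the factor $S_k(z)$ at an upward crossing with $\omega_k$, and the factor $S_{-l}(z)^{-1}$ at a downward crossing with $\omega_{-l}$. For $k,l\ge1$ set

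$$
L_{kl}(z):=S_{-l}(z)^{-1}S_k(z),\qquad \lambda_{kl}(z):=\rho_k(z)/\rho_{-l}(z).
$$

Then $L_{kl}(z)$ fixes $\Sigma$ pointwise and multiplies heights by $\lambda_{kl}(z)$.

**Lemma 2.1 (Round trips).** *Let $\alpha,\alpha'>0$ and set*
$$
\lambda:=\lambda_{kl}(0),\qquad \beta:=a_l(0)\big(\alpha b_k(0)/b_l(0)-\alpha'\big).
$$
*Let $J\subset(-\infty,0)$ be a compact interval such that $\alpha+Y/a_k(0)>0$ and $\lambda Y+\beta<0$ for all $Y\in J$. If $s$ is small, $0<t\le s$, $|z|\le s$ and $Y\in J$, then $R_t:=\varphi^l_{-\alpha't}\varphi^k_{\alpha t}$ is regular at $x=(z,tY)$, and*

$$
y(R_tx)=t\big(\lambda Y+\beta+O(s)\big),\qquad DR_t(x)=L_{kl}(z)+O(t).
$$

*Proof.* Along the trajectory the normal velocities differ from the frozen ones by $O(s)$. The height at the switching time is therefore $t\big(b_k(0)(\alpha+Y/a_k(0))+O(s)\big)>0$. The same computation for the return gives the final height. The derivative is a product of three matrices $\mathrm{Id}+O(t)$ and of the two saltation factors, evaluated within $O(t)$ of $z$. ∎

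For $z\in\Sigma$ define

$$
w_k(z):=S_1(z)^{-1}B_k(z)-A_k(z),\qquad W(z):=\operatorname{span}\{w_1(z),\dots,w_r(z)\}.
$$

Let $\mathcal E$ be the set of pairs $(k,l)\in\{1,\dots,r\}^2$ with $\rho_k(0)<\rho_l(0)$. For $(k,l)\in\mathcal E$ and $z$ near $0$, let $E_{kl}(z)$ be the eigenvector of height $1$ of $L_{kl}(z)$ for the eigenvalue $\lambda_{kl}(z)<1$.

**Lemma 2.2.** *If $\mathcal E\ne\emptyset$, the vectors $E_{kl}(0)$, $(k,l)\in\mathcal E$, span $W(0)$. In the reversible case the same holds at every $z\in\Sigma$ near $0$.*

*Proof.* At these points $S_{-l}=S_l$. Let $\Delta_{kl}$ be the range of $L_{kl}-\mathrm{Id}$. It is spanned by $(L_{kl}-\mathrm{Id})A_k$, so $\Delta_{k1}=\mathbb Rw_k$. For $(k,l)\in\mathcal E$ it equals $\mathbb RE_{kl}$.

The identities $L_{lk}=L_{kl}^{-1}$ and $L_{kl}=L_{jl}L_{kj}$ give $\Delta_{lk}=\Delta_{kl}$ and $\Delta_{kl}\subset\Delta_{kj}+\Delta_{jl}$. Taking $j=1$ shows that $W$ is the sum of all the $\Delta_{kl}$. If $\rho_k(0)=\rho_l(0)$, taking $j$ with $\rho_j(0)\neq\rho_k(0)$ shows that $\Delta_{kl}$ can be omitted from the sum. ∎

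## 3. Main results and comments

### 3.1. Steering a continuum of states

We introduce a rank condition and a curvature condition.

**(H1)** There is no pair $(p^-,p^+)\ne(0,0)$ in $\mathbb R^n\times\mathbb R^n$ such that
$$
p^+-p^-\in\mathbb R\nabla F(\bar x)\quad\text{and}\quad\langle p^-,A_k(\bar x)\rangle=\langle p^+,B_k(\bar x)\rangle\ \text{ for all }k .
$$

**(H2)** The origin of $\mathbb R\times(T_{\bar x}\Sigma)^*$ is interior to the convex hull of the $2r$ vectors $\big(a_k(\bar x),Da_k(\bar x)|_{T_{\bar x}\Sigma}\big)$, $k=\pm1,\dots,\pm r$.

**Theorem 3.1.** *Assume (T) and (H2). Then (H1) is equivalent to the following property. There exist $C,\delta_0>0$ such that, for all $\delta\in(0,\delta_0]$, all $\Phi\in\mathrm{Diff}^+$ and all $\eta>0$, some word $g$ satisfies*

$$
|g|\le C\delta\qquad\text{and}\qquad |g(x)-\Phi(x)|\le\eta\quad\text{for all }x\in\mathbb B_\delta\cap\Phi^{-1}(\mathbb B_\delta).
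$$

*Proof.* See Appendix A. ∎

*Remark 3.1.* (i) The two relations in (H1) are the costate discontinuity condition of the HMP and the continuity of the Hamiltonian [5, Theorem 3.1]. They form $r$ linear equations in $n+1$ unknowns, so (H1) requires $r\ge n+1$.

(ii) When the property holds, every measurable map $\mathbb B_\delta\to\mathbb B_\delta$ is a limit in Lebesgue measure of words of length at most $C\delta$. Indeed, up to a small error in measure, such a map takes distinct constant values, interior to $\mathbb B_\delta$, on finitely many disjoint closed cubes. Since $n\ge2$, some element of $\mathrm{Diff}^+$ sends each cube close to its value.

### 3.2. Exact steering of finite ensembles

A *configuration* is a tuple $P=(P_1,\dots,P_N)$ of distinct points. Words act on it componentwise, and we set $\mathcal R_T(P):=\{gP:|g|\le T\}$. The next hypothesis involves only pairs.

**(H3)** There is a neighborhood $O$ of $\bar x$ with the following property. For every small $\varepsilon>0$ there is $\delta>0$ such that $\mathcal R_\varepsilon(x,x')$ has nonempty interior in $\mathbb R^{2n}$ whenever $x\ne x'$ belong to $O\cap\{|F|\le\delta\}$.

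**Theorem 3.2.** *Assume (T), reversibility and (H3). The following are equivalent.*

*(i) Every neighborhood of $\bar x$ contains a point of $\Sigma$ at which $\rho_1,\dots,\rho_r$ are not all equal.*

*(ii) For every $\varepsilon>0$ there is $\delta>0$ such that, for every $N\ge1$ and all configurations $P,Q$ of $N$ points of $\mathbb B_\delta$, some word of length at most $\varepsilon$ sends $P$ exactly to $Q$.*

*Proof.* See Appendix B. ∎

*Remark 3.2.* For a reversible system, (H3) holds if the doubled fields $(A_k(x),A_k(x'))$ are bracket generating at all pairs of distinct points of $X_-$ near $\bar x$. Indeed, one pushes the pair into $X_-$ in time $O(\delta)$ and applies the Chow–Rashevsky theorem. This bracket condition is generic for $r\ge2$ [1, Theorem 1].

### 3.3. Perturbing a regular solution at its crossing

Let $(x^*,u^*)$ be a solution to (HS) on $[0,T]$, with $u^*$ bounded. Suppose that, for some $\tau\in(0,T)$ and $c>0$,

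$$
x^*(\tau)=\bar x,\qquad \frac{F(x^*(t))}{t-\tau}\ge c\quad\text{for all }t\ne\tau. \tag{3.1}
$$

This holds for a regular solution in the sense of [5, Definition 3.2] that has a single crossing, from $X_-$ to $X_+$ at $\bar x$.

**Corollary 3.3.** *Assume (T), (H1), (H2) and (3.1). There is $C>0$ such that the following holds for all small $\delta$ and all $\eta>0$. Let $\Phi\in\mathrm{Diff}^+$ send $\overline{\mathrm B}(x^*(0),\delta)$ into $\overline{\mathrm B}(x^*(T),\delta)$. Then one can replace $u^*$, on an interval of length at most $C\delta$ around $\tau$, by a word of length at most $C\delta$, so that the resulting control steers every $x_0\in\overline{\mathrm B}(x^*(0),\delta)$ to within $\eta$ of $\Phi(x_0)$.*

*Proof.* Cut off $h_\pm$ far from $x^*$. Let $\Theta_-$ be the flow of $h_-(\cdot,u^*)$ over $[0,\tau-C_0\delta]$, and $\Theta_+$ the flow of $h_+(\cdot,u^*)$ over $[\tau+C_0\delta,T]$. They belong to $\mathrm{Diff}^+$ and are bi-Lipschitz uniformly in $\delta$.

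By (3.1) and Grönwall's lemma, if $C_0$ is large, the trajectories of the first flow starting in $\overline{\mathrm B}(x^*(0),\delta)$ stay in $X_-$. Likewise, those of the second flow ending in $\overline{\mathrm B}(x^*(T),2\delta)$ stay in $X_+$. Their other endpoints lie in some $\mathbb B_{C_1\delta}$. It remains to apply Theorem 3.1 to $\Theta_+^{-1}\Phi\,\Theta_-^{-1}$ on this ball, with a sufficiently small error. ∎

*Remark 3.3.* (i) Taking for $\Phi$ a strong contraction sends the whole initial ball to within $\eta$ of $x^*(T)$. The final time, and any integral cost with $\mathrm C^1$ integrand, change by $O(\delta)$ uniformly in $\eta$. For $L$-Lipschitz dynamics the same task takes a time at least $L^{-1}\log(\delta/\eta)$.

(ii) All the results are local, and they bound only the duration and the amplitude of the control. The number of switchings is not bounded, and no robustness to errors in the model is claimed.

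### 3.4. Examples

*A curved interface with drifts.* Let $h_\pm(x,u)=f_\pm(x)+u_\pm$, with $u_-$ and $u_+$ in the unit ball of $\mathbb R^n$. Assume that $\Sigma$ has nonzero Gauss curvature at $\bar x$. If the drifts $f_\pm$ are small in $\mathrm C^1$, we can choose control values satisfying (T) such that the $(A_k(\bar x),B_k(\bar x))$, $1\le k\le 2n$, form a fixed basis of $\mathbb R^{2n}$. Then (H1) holds. The map
$$
v\mapsto\big(\langle\nabla F(\bar x),v\rangle,\ \nabla^2F(\bar x)(v,\cdot)|_{T_{\bar x}\Sigma}\big)
$$
is invertible. This gives (H2) for zero drifts, hence also for small ones.

*Two controls in any dimension.* Let $F=y$, $\bar x=0$, $\omega_{\pm1}=(\pm1,0)$, $\omega_{\pm2}=(0,\pm1)$ and

$$
h_-=(u_1+u_2)\partial_y+\kappa u_2\sum_{j=1}^{n(n+1)}e^{jy}Z_j,\qquad h_+=(u_1+2u_2)\partial_y .
$$

Here the $Z_j$ enumerate the fields $c(z)\partial_{x_i}$, with $1\le i\le n$ and $c$ running through the list $1,1,z_1,\dots,z_{n-1}$. By taking brackets with $\partial_y$, one sees that the Lie algebra of $A_1,A_2$ contains each $e^{jy}Z_j$. For each $i$, the values of the corresponding functions $e^{jy}c(z)$ at two distinct points span $\mathbb R^2$. So (H3) holds by Remark 3.2. For small $\kappa\neq0$, (T) holds and $\rho_1(0)\ne\rho_2(0)$. Hence property (ii) of Theorem 3.2 holds.

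## Appendix A. Proof of Theorem 3.1

### A.1. Necessity of (H1)

Let $(p^-,p^+)$ violate (H1), and set $\ell(x):=\langle p^\pm,x\rangle$ on $\overline{X_\pm}$. This function is well defined and Lipschitz, and $\ell(e)\ne0$ for some unit vector $e$.

Consider a word $g$ of length at most $C\delta$. Along any of its trajectories from $\mathbb B_\delta$, the derivative of $\ell$ equals $\langle p^-,A_k(0)\rangle+O(\delta)$ almost everywhere, where $\omega_k$ is the current control value. Hence

$$
\ell(g(\delta e))-\ell(g(0))=\delta\ell(e)+O(\delta^2).
$$

For small $\delta$, such a word cannot approximate $\Phi=\frac12\mathrm{Id}$ to within $\delta^2$.

### A.2. Translations

From now on we assume (H1) and (H2). If some $p\ne0$ were orthogonal to $W(0)$, the pair $(p,S_1(0)^{-\top}p)$ would violate (H1). Thus $W(0)=\mathbb R^n$. Since $w_k$ has height $a_k(\rho_k/\rho_1-1)$, we also have $\mathcal E\ne\emptyset$.

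For a map $g$, write $g^\delta(x):=g(\delta x)/\delta$. Suppose that $g$ is obtained by multiplying all durations of a fixed word by $\delta$. Then $g^\delta$ is the flow of the fixed word for the fields $A_k(\delta\,\cdot)$ and $B_k(\delta\,\cdot)$. It therefore converges locally uniformly to the frozen flow as $\delta\to0$. The error is $O(\delta)$ in $\mathrm C^1$ on compact sets where the frozen word is regular.

**Lemma A.1.** *Let $K'\subset X_-$ be compact. There is $C$ such that, for all small $\delta$ and whenever $K\cup(K+c)\subset K'$, some word $g$ of length at most $C\delta$ is regular on $\delta K$ and satisfies $\|g^\delta-(\mathrm{Id}+c)\|_{\mathrm C^1(K)}\le C\delta$.*

*Proof.* Write $c=\sum\gamma_kw_k(0)$ with bounded coefficients. In the frozen system apply successively
$$
\varphi^1_{-s},\qquad \text{all the }\varphi^k_{-\gamma_k},\qquad \varphi^1_{2s},\qquad \text{all the }\varphi^k_{\gamma_k},\qquad \varphi^1_{-2s},\qquad \varphi^1_s .
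$$
For large $s$, the second stage takes place in $X_-$ and the fourth in $X_+$, and all switching points are uniformly away from $\Sigma$. The result on $K$ is the translation by $\sum\gamma_k(S_1^{-1}B_k-A_k)(0)=c$. Multiply the durations by $\delta$. ∎

### A.3. Linear maps

Call a matrix $M$ *attainable* if, for every compact $K\subset X_-$, there are a compact $K'\subset X_-$ and a constant $C$ with the following property. For all small $\delta$, some word $g$ is regular on $\delta K$ and satisfies

$$
|g|\le C\delta,\qquad g^\delta(K)\subset K',\qquad |Dg^\delta-M|\le C\sqrt\delta\ \text{ on }K.
$$

Products of attainable matrices are attainable. Now let $f$ be an affine map with attainable linear part, and let $K$ be compact and convex with $K\cup f(K)\subset X_-$. Correcting the image of one point by Lemma A.1, we obtain words regular on $\delta K$ with

$$
|g|=O(\delta),\qquad \|g^\delta-f\|_{\mathrm C^1(K)}=O(\sqrt\delta). \tag{A.1}
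$$

**Lemma A.2.** *All matrices $L_{kl}(0)$ and all elements of $\mathrm{SL}_n(\mathbb R)$ are attainable. So are $\mu\,\mathrm{Id}$ and $\mu^{-1}\mathrm{Id}$, for some $\mu\in(0,1)$.*

*Proof.* A single round trip shows that $L_{kl}(0)$ is attainable.

Fix $(k,l)\in\mathcal E$ and set $\lambda:=\lambda_{kl}(0)$. After a linear change of coordinates that fixes $\Sigma$ pointwise and preserves heights, we have $E_{kl}(0)=(0,1)$. For $z=O(\delta)$ it follows that

$$
L_{kl}(z)=\begin{pmatrix}\mathrm{Id}&O(\delta)\\0&\lambda+O(\delta)\end{pmatrix}. \tag{A.2}
$$

We show in three steps that every shear $(z,y)\mapsto(z,y+\langle\xi,z\rangle)$ is attainable. We call $(Z,Y)=(z/\delta,y/t)$ the *$t$-coordinates*.

*Step 1: compression.* Let $J\subset(-\infty,0)$ be a compact interval whose interior contains the heights of $K$. Use the round trips of Lemma 2.1 with $\alpha$ large and $\beta=0$. Let $t\le\delta$, let $Z$ be bounded and let $Y\in J$. Read $R_t$ from $t$-coordinates to $\lambda t$-coordinates. It changes $Z$ by $O(t/\delta)$ and $Y$ by $O(\delta)$. By (A.2), its Jacobian matrix is

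$$
\begin{pmatrix}\mathrm{Id}+O(t)&O(\delta)\,t/\delta\\ O(t)\,\delta/t&1+O(\delta)\end{pmatrix}=\mathrm{Id}+O(\delta).
$$

Apply $R_t$ for $t=\delta,\lambda\delta,\dots,\lambda^{j-1}\delta$, where $t_*:=\lambda^j\delta\in(\lambda\delta^2,\delta^2]$. The total length is $O(\delta)$, so $Z$ stays bounded. Since $j=O(|\log\delta|)$, the coordinate $Y$ stays in $J$, and the total Jacobian matrix is $\mathrm{Id}+O(\delta|\log\delta|)$.

*Step 2: tilt.* By (H2) there are numbers $c_i\ge0$, $i=\pm1,\dots,\pm r$, bounded independently of $\delta$, such that

$$
\sum c_ia_i(0)=0,\qquad \sum c_i\nabla_za_i(0)=\xi\,t_*/\delta^2 .
$$

Apply $\omega_{-1}$ during a time $C_0\delta^2$, and then each $\omega_i$ during a time $c_i\delta$, negative indices first.

Compute the motion with the fields $A_i$ alone. The height changes by $-C_0a_1(0)\delta^2+O(\delta^2)$, where the last constant is independent of $C_0$ for small $\delta$. Fix $C_0$ so that this change is negative. The height first decreases and then increases, so it remains negative throughout. The computed motion is therefore the true one.

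Its derivative is $\mathrm{Id}+\delta\sum c_iDA_i(0)+O(\delta^2)$. In $t_*$-coordinates this is the required shear up to $O(\delta)$. At the end, $Y$ lies in a compact subinterval of $(-\infty,0)$ independent of $\delta$.

*Step 3: expansion.* Repeat Step 1 with $k$ and $l$ exchanged, with a suitable new interval $J$, and with $t=t_*,t_*/\lambda,\dots,\lambda\delta$. This returns to $\delta$-coordinates, with length $O(\delta)$ and Jacobian matrix $\mathrm{Id}+O(\delta|\log\delta|)$. Hence the shear is attainable.

We have shown that $x\mapsto x+\langle\xi,x\rangle E_{kl}(0)$ is attainable whenever $\langle\xi,E_{kl}(0)\rangle=0$. By Lemma 2.2, the vectors $E_{kl}(0)$ contain a basis of $\mathbb R^n$. All elementary transvections in this basis are attainable, and their products give $\mathrm{SL}_n(\mathbb R)$. Finally $\det L_{kl}(0)=\lambda$ and $\det L_{lk}(0)=1/\lambda$, so we may take $\mu=\lambda^{1/n}$. ∎

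### A.4. Nonlinear maps at small scales

Let $\mathcal H$ be the set of continuous maps $f:\mathbb R^n\to\mathbb R^n$ with the following property. Given a compact set $K$, vectors $c,c'$ with $K+c\subset X_-$ and $f(K)+c'\subset X_-$, and $\eta>0$, there is $C$ such that, for all small $\delta$, some word satisfies

$$
|g|\le C\delta,\qquad |g^\delta(x+c)-f(x)-c'|\le\eta\quad\text{for all }x\in K .
$$

Here $C$ may depend on $f$ and $\eta$. By Lemma A.1 it suffices to check one choice of $c,c'$ for each $K$. The set $\mathcal H$ is closed under composition and under locally uniform limits. By (A.1), it contains all affine maps with attainable linear part.

The next proof uses the known idea that affine maps and one nonlinearity are enough for approximation by flows (see [10, 15]).

**Lemma A.3.** $\mathrm{Diff}^+\subset\mathcal H$.

*Proof.* Use the coordinates of (A.2), and consider the frozen word $\varphi^l_{-t'}\varphi^k_t$ on $X_-$, with $t'>tb_k(0)/b_l(0)$. Points with $y\le-a_k(0)t$ do not enter $X_+$ and are translated. On the other points the word is affine, with linear part $\operatorname{diag}(\mathrm{Id},\lambda)$. Since $t$ is arbitrary, $\mathcal H$ contains the map equal to $(z,y)$ for $y\le0$ and to $(z,\lambda y)$ for $y\ge0$. Exchanging $k$ and $l$ gives its inverse.

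By composition, $\mathcal H$ contains $(z,y)\mapsto(z,\psi(y))$ for every continuous piecewise affine $\psi$ with finitely many pieces and slopes in $\lambda^{\mathbb Z}$. Such functions interpolate any finite strictly increasing data. Passing to the limit, $\psi$ may be any increasing homeomorphism of $\mathbb R$.

If $\langle\xi,v\rangle=1$, then, since $n\ge2$, some $M\in\mathrm{SL}_n(\mathbb R)$ satisfies $Mv=(0,1)$ and $y\circ M=\langle\xi,\cdot\rangle$. By conjugation, $\mathcal H$ contains the flow of $x\mapsto\cos(\langle\xi,x\rangle+\theta)v$ whenever $\langle\xi,v\rangle\ne0$. These fields and the constant fields span all trigonometric polynomial fields. By the Lie–Trotter formula and approximation, $\mathcal H$ contains the flows of all smooth compactly supported time-dependent fields.

Every element of $\mathrm{Diff}^+$ is smoothly isotopic to the identity. It therefore agrees with such a flow on any given compact set. ∎

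### A.5. A uniform bound on the length

Choose $s$ so large that, for all small $\delta$, the maps

$$
\Psi_-:=(\varphi^1_{-s\delta})^\delta,\qquad \Psi_+:=\big((\varphi^1_{s\delta})^\delta\big)^{-1}
$$

send $\mathbb B_1$ into a fixed closed ball $K_0\subset X_-$. These maps and their inverses are locally uniform limits of elements of $\mathrm{Diff}^+$. To see this, interpolate between the two fields in a thin layer around $\Sigma$; trajectories spend a time in the layer at most proportional to its width.

Fix $\varrho>0$ such that the closed $4\varrho$-neighborhood $K_1$ of $K_0$ lies in $X_-$. Set $\delta_j:=\mu^j\delta$. By Lemma A.2 and (A.1), there are words $g_j,g_j'$ of length $O(\delta_j)$ such that

$$
f_j(x):=g_j(\delta_jx)/\delta_{j+1},\qquad f_j'(x):=g_j'(\delta_{j+1}x)/\delta_j
$$

are within $O(\sqrt{\delta_j})$ of the identity in $\mathrm C^1(K_1)$. Using a fixed cutoff function, modify them outside the $3\varrho$-neighborhood of $K_0$ so that this estimate holds on $\mathbb R^n$.

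These errors are summable. Choose $\delta_0$ so that, for $\delta\le\delta_0$, all $f_j$ and $f_j'$ belong to $\mathrm{Diff}^+$ and the sum of their displacements is less than $\varrho$. The maps

$$
\Gamma_j:=f_{j-1}\cdots f_0,\qquad \Gamma_j':=(f_0'\cdots f_{j-1}')^{-1}
$$

are then uniformly bi-Lipschitz. They converge uniformly, together with their inverses, to homeomorphisms $\Gamma$ and $\Gamma'$. So far nothing depends on $\Phi$ or $\eta$.

Now fix $\delta\le\delta_0$ and $\Phi$, and let $K:=\mathbb B_1\cap(\Phi^\delta)^{-1}(\mathbb B_1)$. By Lemma A.3 and the closure properties of $\mathcal H$,

$$
f:=\Gamma'\,\Psi_+\,\Phi^\delta\,\Psi_-^{-1}\,\Gamma^{-1}\in\mathcal H .
$$

The set $\Gamma\Psi_-(K)$ and its image under $f$ lie within $\varrho$ of $K_0$. Given $\eta'>0$, there is thus a constant $C'$ such that, for all large $j$, some word $\gamma_j$ of length at most $C'\delta_j$ satisfies $|\gamma_j^{\delta_j}-f|\le\eta'$ on a fixed neighborhood of $\Gamma\Psi_-(K)$. Consider the word

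$$
g:=\varphi^1_{s\delta}\;g_0'\cdots g_{j-1}'\;\gamma_j\;g_{j-1}\cdots g_0\;\varphi^1_{-s\delta}.
$$

For small $\eta'$ and large $j$, the cutoffs do not affect the images of points of $K$. Hence

$$
g^\delta=\Psi_+^{-1}(\Gamma_j')^{-1}\gamma_j^{\delta_j}\,\Gamma_j\Psi_-\qquad\text{on }K.
$$

Taking first $\eta'$ small and then $j$ large makes this map as close to $\Phi^\delta$ on $K$ as we wish. We can also ensure that $C'\delta_j\le\delta$. Then
$$
|g|\le2s\delta+O\Big(\sum_i\delta_i\Big)+\delta\le C\delta,
$$
with $C$ independent of $\delta$, $\Phi$ and $\eta$. This proves Theorem 3.1. ∎

## Appendix B. Proof of Theorem 3.2

By reversibility, the inverse of a word is a word of the same length. Hence, if $\mathcal R_T(P)$ has nonempty interior, then $\mathcal R_{2T}(P)$ is a neighborhood of $P$. By (H3), for all $\varepsilon>0$ and all distinct $z,z'\in\Sigma$ near $0$,

$$
\mathcal R_\varepsilon(z,z')\text{ is a neighborhood of }(z,z'),\qquad\mathcal R_\varepsilon(z)\text{ is a neighborhood of }z. \tag{B.1}
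$$

In Sections B.1–B.4 we assume (i) and prove (ii). By (B.1), arbitrarily short words send $0$ to points of $\Sigma$ where the ratios are not all equal. The hypotheses also hold at these points, and words are homeomorphisms, so it suffices to prove (ii) there. We may thus assume that $\mathcal E\ne\emptyset$.

### B.1. Compression onto the interface

**Lemma B.1.** *There are $\nu,C>0$ such that the following holds for $(k,l)\in\mathcal E$ and $0<t\le\nu$. On the slab $\Omega_t:=\{|z|<\nu,\ -2t<y<-t\}$ there are regular words $G_j$, $j\in\mathbb N$, with values in $X_-$ and of length at most $Ct$, which converge in $\mathrm C^1$ to a submersion $\pi:\Omega_t\to\Sigma$. Moreover*

$$
D\pi(x)=\Pi(\pi(x))+O(t),
$$

*where $\Pi(z)$ is the projection onto $\Sigma$ along $E_{kl}(z)$.*

*Proof.* Let $\lambda:=\lambda_{kl}(0)$ and $q:=(1+\lambda)/2$. Apply Lemma 2.1 with $J=[-2,-1]$, with $\alpha=3/a_k(0)$, and with $\alpha'$ such that $\beta=-3(q-\lambda)/2$. Then $\lambda J+\beta$ lies in the interior of $qJ$.

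Set $G_j:=R_{q^{j-1}t}\cdots R_{qt}R_t$. Its length is $O(t)$, so trajectories stay within $O(\nu)$ of $0$. For small $\nu$, induction shows that $G_j$ is regular on $\Omega_t$ and that its values have heights in $q^jtJ$. Hence $G_j$ converges to a map $\pi$ with values in $\Sigma$, and $|G_j-\pi|=O(q^jt)$.

Fix $x$ and let $L:=L_{kl}(\pi(x))$. By Lemma 2.1, $DG_{j+1}=(L+H_j)DG_j$ with $H_j=O(q^jt)$. Therefore

$$
DG_j=L^j+\sum_{i<j}L^{j-1-i}H_i\,DG_i .
$$

For small $\nu$ we have $L^j=\Pi(\pi(x))+O(q^j)$. The discrete Grönwall lemma bounds $DG_j$ uniformly. The formula then shows that $DG_j$ converges uniformly to $\Pi(\pi(x))+O(t)$. Decreasing $\nu$ if necessary makes $\pi$ a submersion. ∎

### B.2. The jump directions span the state space

Let $\sigma(x)$ be the signed time at which $\varphi^1$ brings $x$ to $\Sigma$. For $x\in X_-$, let $M(x)$ be the derivative at $x$ of the flow of $A_1$ at the fixed time $\sigma(x)$, and set

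$$
\hat w_k(x):=M(x)^{-1}w_k\big(\varphi^1_{\sigma(x)}x\big).
$$

For $x\notin\Sigma$, let $V_\varepsilon(x)$ be the span of the vectors $Dg(x)^{-1}\hat w_k(gx)$, where $g$ is regular at $x$, $|g|\le\varepsilon$ and $gx\in X_-$. The empty word is allowed. The set $\{V_\varepsilon=\mathbb R^n\}$ is open. If $g$ is regular at $x$, then

$$
Dg(x)^{-1}V_\varepsilon(gx)\subset V_{\varepsilon+|g|}(x). \tag{B.2}
$$

**Lemma B.2.** *For $z\in\Sigma$ near $0$ and $\varepsilon>0$, the set $\{V_\varepsilon=\mathbb R^n\}$ is dense in a neighborhood of $z$.*

*Proof.* We start with a maximal rank argument, as in the orbit theorem [17]. The integer
$$
\max\{\dim V_\varepsilon(x):x\notin\Sigma,\ |x-z|<\varepsilon\}
$$
is nondecreasing in $\varepsilon$. It thus has a constant value $d$ for $0<\varepsilon\le\varepsilon_0$. Suppose that $d<n$.

*Step 1: an invariant distribution.* By (B.2), there are points $x^*\in X_-$ arbitrarily close to $z$ with $\dim V_{\varepsilon_0/4}(x^*)=d$. Choose such a point, and $d$ generating fields that are independent near it. Push their span forward by the flow of $A_1$ at time $\sigma(x^*)$. This gives a smooth distribution $V$ of rank $d$ on a small ball $O^*$ centered on $\Sigma$.

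On $O^*\cap X_-$ we have $V\subset V_{\varepsilon_0/2}\subset V_{\varepsilon_0}$, and maximality forces equality. By (B.2),

$$
Dg(x)V(x)=V(gx)\quad\text{if $g$ is regular at $x$, }\ |g|\le\varepsilon_0/2,\ \text{ and }x,gx\in O^*\cap X_-. \tag{B.3}
$$

Since $\hat w_k\in V$, continuity gives $W\subset V$ on $\Sigma\cap O^*$. By Lemma 2.2, $V$ is transverse to $\Sigma$.

*Step 2: an invariant foliation.* Take $t$ small, and a nonempty open set $\Omega\subset\Omega_t$ so close to the center of $O^*$ that all $G_j(\Omega)$ lie in a compact subset of $O^*$. Passing to the limit in (B.3) gives $D\pi(x)V(x)\subset V(\pi x)$ for $x\in\Omega$. By transversality, $D\pi(x)^{-1}V(\pi x)$ has dimension $d$. Thus

$$
V(x)=D\pi(x)^{-1}V(\pi x). \tag{B.4}
$$

In particular $V(x)$ contains a generator $e$ of $\ker D\pi(x)$.

Let $\mathcal L_x:V(x)\times V(x)\to\mathbb R^n/V(x)$ be the bilinear map induced by the Lie bracket. It is continuous on $O^*$. For $\xi\in V(x)$, let $v$ represent $\mathcal L_x(e,\xi)$. By (B.3), $DG_j(x)v$ represents
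$$
\mathcal L_{G_jx}\big(DG_j(x)e,\ DG_j(x)\xi\big).
$$
This tends to $0$, because $DG_j(x)e\to0$. Hence $D\pi(x)v\in V(\pi x)$, and $v\in V(x)$ by (B.4).

The Cauchy characteristic space $\{\xi\in V(x):\mathcal L_x(\xi,\cdot)=0\}$ is therefore nonzero throughout $\Omega$. On the open subset where its dimension is minimal, it is a smooth distribution, and it is involutive by the Jacobi identity. It defines a foliation whose leaves have dimension between $1$ and $n-1$. The words in (B.3) preserve its tangent spaces.

*Step 3: contradiction with (H3).* Take a foliation box $\Omega'$ with center $x_1$, and a smaller concentric box $\Omega''$. Let $\gamma:=\varphi^1_{\sigma(x_1)}$, whose length is $O(t)$. If $\eta$ is small and $|g|\le\eta$, then $\gamma^{-1}g\gamma$ has length at most $\varepsilon_0/2$ and maps $\Omega''$ into $\Omega'$.

This map is Lipschitz and regular almost everywhere, so its transverse coordinates have zero derivative along the plaques almost everywhere. It therefore sends each plaque of $\Omega''$ into a plaque of $\Omega'$.

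Let $x_2\ne x_1$ lie in the plaque of $x_1$. The pairs lying in a common plaque form a set with empty interior, so $\mathcal R_\eta(\gamma x_1,\gamma x_2)$ has empty interior. But $\gamma x_1\in\Sigma$, and $\gamma x_2$ can be taken arbitrarily close to it. This contradicts (H3). Hence $d=n$.

*Step 4: density.* By (B.1), some open ball centered at $z$ lies in $\mathcal R_\varepsilon(z)$. Since $d=n$, it contains a point $x^*$ with $V_\varepsilon(x^*)=\mathbb R^n$. Any point of this ball is sent to $x^*$ by a word of length at most $2\varepsilon$, and this word is regular on a dense set. By (B.2), $\{V_{3\varepsilon}=\mathbb R^n\}$ is dense in the ball. As $\varepsilon$ is arbitrary, the lemma follows. ∎

### B.3. Local controllability of a given configuration

**Lemma B.3.** *If $\zeta$ is a configuration of points of $\Sigma$ near $0$, then $\mathcal R_\varepsilon(\zeta)$ is a neighborhood of $\zeta$ for every $\varepsilon>0$.*

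*Proof.* We may assume that $N\ge2$. We first record a general position property. For $i\ne j$, let $D_{ij}\subset\mathbb R^{2n}$ be open, and dense near $(\zeta_i,\zeta_j)$. Then there are arbitrarily short words $g$ with $(g\zeta_i,g\zeta_j)\in D_{ij}$ for all $i\ne j$. Indeed, suppose that a short word $g$ meets some of these conditions. By (B.1), an arbitrarily short word $g'$ can be chosen so that $gg'$ meets one more. If $g'$ is short enough, the earlier conditions persist.

By this property and Lemma B.2, there is a word $g_0$, with $|g_0|<\varepsilon$, such that $P:=g_0\zeta$ satisfies $V_\varepsilon(P_i)=\mathbb R^n$ for all $i$. For each $i$, select $n$ generators $Dg(P_i)^{-1}\hat w_k(gP_i)$ that form a basis. They remain a basis after a small change of $P$.

Apply the general position property again, replacing $g_0$ with $g_0g'$ for a very short word $g'$. We can arrange that each word $g$ selected for an index $i$ is regular at all the $P_j$ and satisfies

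$$
\sigma(gP_j)\ne\sigma(gP_i)\quad\text{for all }j\ne i. \tag{B.5}
$$

Let $\mathcal V\subset\mathbb R^{nN}$ be the span of the vectors

$$
v(\gamma,k):=\big(D\gamma(P_j)^{-1}h(\gamma P_j,\omega_k)\big)_{1\le j\le N},
$$

where $\gamma$ is regular at all the $P_j$ and $|\gamma|\le C\varepsilon$, with $C$ a large fixed constant. For a selected generator, take $\gamma=\varphi^1_sg$ and let $s$ tend to $\sigma(gP_i)=O(\varepsilon)$ from either side. Both limits of $v(\gamma,k)$ lie in $\mathcal V$.

By (B.5), these limits agree in every component $j\ne i$. By the saltation rule, their $i$-th components differ by $Dg(P_i)^{-1}\hat w_k(gP_i)$. Hence $\mathcal V=\mathbb R^{nN}$.

Choose a basis $v(\gamma_p,k_p)$, $1\le p\le nN$. Apply to $P$ the product of the words $\gamma_p^{-1}\varphi^{k_p}_{s_p}\gamma_p$. The result is a smooth function of $(s_p)$ near $0$, with invertible derivative at $0$. Thus $\mathcal R_{C_N\varepsilon}(\zeta)$ has nonempty interior, for a constant $C_N$ independent of $\varepsilon$. As $\varepsilon$ is arbitrary, the lemma follows. ∎

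**Lemma B.4.** *There is $C$, independent of $N$, such that the following holds for small $\delta>0$. For every configuration $P$ in $\mathbb B_\delta$, the set $\mathcal R_{C\delta}(P)$ is a neighborhood of $P$.*

*Proof.* We may assume that $a_1$ is everywhere within ten percent of $a_1(0)$. For a large fixed $C_0$ and all small $s$, the word $\varphi^1_{-C_0s}$ then maps $\{|z|<\nu/2,\ |y|<2s\}$ into $\Omega_t$, where $t=\frac23a_1(0)C_0s$. On this set the map
$$
\Lambda_s:=\pi\circ\varphi^1_{-C_0s}
$$
is open as a map into $\Sigma$. It is also a limit of words of length $O(s)$.

Let $\mathcal Z_T:=\Sigma^N\cap\overline{\mathcal R_T(P)}$. Then $\Lambda_\delta P\in\mathcal Z_T$ for some $T=O(\delta)$. We now separate the components that coincide.

Suppose that $\zeta\in\mathcal Z_T$ has $\zeta_i=\zeta_j$ with $i\ne j$. Fix a small $\eta$, and take $P'\in\mathcal R_T(P)$ within $\eta$ of $\zeta$ and so close to it that, by (H3), $\mathcal R_\eta(P_i',P_j')$ has nonempty interior. Let $s$ be a large fixed multiple of $\eta$. Since $\Lambda_s$ is open and $\dim\Sigma\ge1$, some word $g$ of length at most $\eta$ satisfies $\Lambda_sgP_i'\ne\Lambda_sgP_j'$.

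The tuple $\Lambda_sgP'$ belongs to $\mathcal Z_{T+O(\eta)}$ and lies within $O(\eta)$ of $\zeta$. For small $\eta$, components that were distinct remain distinct.

After finitely many such steps, with arbitrarily small total added length, we obtain an element of $\mathcal Z_{O(\delta)}$ with distinct components. By Lemma B.3, $\mathcal R_{O(\delta)}(P)$ has nonempty interior, and the lemma follows. ∎

### B.4. Proof that (i) implies (ii)

Fix a small $\varepsilon>0$. In this section, constants depend neither on $\varepsilon$ nor on $N$.

By (B.1) and Lemma B.2, there is $x^*\in\mathcal R_\varepsilon(0)$ with $|x^*|<\varepsilon$ and $V_\varepsilon(x^*)=\mathbb R^n$. By Lemma 2.2, there are words $g_1,\dots,g_n$ as in the definition of $V_\varepsilon(x^*)$, and pairs $(k_i,l_i)\in\mathcal E$, such that the vectors

$$
\big(M(g_ix^*)Dg_i(x^*)\big)^{-1}E_{k_il_i}(z_i),\qquad i=1,\dots,n, \tag{B.6}
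$$

form a basis. Here $z_i$ is the point at which $\varphi^1$ brings $g_ix^*$ to $\Sigma$.

For small $t\le\varepsilon$, extend $g_i$ by $\varphi^1$ until the image of $x^*$ has height $-3t/2$. Call this word $\gamma_i$; its length is $O(\varepsilon)$. Let $\pi_i$ be the map of Lemma B.1 for $(k_i,l_i)$ and $t$. Then $p_i:=\pi_i\circ\gamma_i$ is a $\mathrm C^1$ submersion from a neighborhood of $x^*$ to $\Sigma$. As $t\to0$, the line $\ker Dp_i(x^*)$ tends to the line spanned by the $i$-th vector in (B.6). Fix $t$ so that these $n$ lines are independent.

For each $i$, a $\mathrm C^1$ chart straightening $p_i$ provides a local flow along its fibers. Apply the implicit function theorem to the composition of these $n$ flows. We obtain an open neighborhood $O^*\subset\mathbb B_\varepsilon$ of $x^*$, and $\mathrm C^1$ maps $\chi_0,\dots,\chi_n$ on $O^*\times O^*$, such that

$$
\chi_0(x,x')=x,\qquad \chi_n(x,x')=x',\qquad p_i\circ\chi_{i-1}=p_i\circ\chi_i,\qquad \chi_i(x,x)=x .
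$$

By the last identity, we may shrink $O^*$ so that each $p_i\circ\chi_i$ is a submersion. The set $O^*$ does not depend on $N$.

Let $P,Q$ be configurations of $N$ points of $O^*$, and set $P^i:=(\chi_i(P_j,Q_j))_{j}$. Since the $p_i\circ\chi_i$ are submersions, the following condition holds for a dense set of $(P,Q)$: for every $i$, the tuple
$$
\zeta^i:=p_i(P^{i-1})=p_i(P^i)
$$
has distinct components. By Lemma B.4, we may assume it at the price of a length $O(\varepsilon)$.

Let $G_j$ be the words converging to $\pi_i$. Both $G_j\gamma_iP^{i-1}$ and $G_j\gamma_iP^i$ converge to $\zeta^i$. By Lemma B.3, both belong to $\mathcal R_\varepsilon(\zeta^i)$ for large $j$. Since $|G_j|\le Ct$ for all $j$, reversibility gives a word of length $O(\varepsilon)$ sending $P^{i-1}$ to $P^i$. Concatenating these $n$ words sends $P$ to $Q$.

Finally, the word that sends $0$ to $x^*$ maps some ball $\mathbb B_\delta$ into $O^*$. Any two configurations of $N$ points of this ball are thus joined by a word of length $O(\varepsilon)$, whatever $N$. This proves (ii).

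### B.5. Proof that (ii) implies (i)

Suppose that (i) fails, so that all the $\rho_k$ equal one function $\rho$ near $0$. Replace $y$ with $y/\rho(z)$ in $X_+$. After this bi-Lipschitz change of coordinates, the fields are still smooth on each closed side, and $a_k=b_k$ on $\Sigma$. The normal velocity is then Lipschitz across $\Sigma$. The saltation matrices have determinant $1$, so short words distort volumes by a uniformly bounded factor.

Fix $\varepsilon\le1$ and $\delta$ so small that trajectories of duration at most $\varepsilon$ from $\mathbb B_{2\delta}$ stay where these properties hold. We claim that, for every $\varrho\in(0,\delta)$, there is $\varrho_0>0$ such that

$$
\text{for each word with }|g|\le\varepsilon\text{, some }x\in\mathbb B_\delta\text{ satisfies }\ g\big(\overline{\mathrm B}(x,\varrho_0)\big)\subset\overline{\mathrm B}(gx,\varrho). \tag{B.7}
$$

The proof uses different scales in the normal and tangential directions, an idea from Bouchut's work on transport equations [6].

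Consider two trajectories, with heights $y,y'$ and mutual distance $d$. They can lie on opposite sides of $\Sigma$ only when $|y|\le|y-y'|$. Hence, almost everywhere,

$$
\dot d\le C_1d+C_1\mathbf 1_{\{|y|\le|y-y'|\}},\qquad |\dot y-\dot y'|\le C_1d .
$$

Divide $[0,|g|]$ into $p$ equal intervals $I_0,\dots,I_{p-1}$, and set
$$
\theta:=1/p,\qquad \varrho_j:=\varrho\,\theta^{p-j},\qquad s_j:=(1+C_1)\theta\varrho_{j+1}.
$$
Let $T_j(x)$ be the time in $I_j$ that the trajectory from $x$ spends in $\{|y|\le s_j\}$. By the volume bound and Fubini's theorem, $\int_{\mathbb B_\delta}T_j\le C\theta s_j$. The set where $C_1T_j>\varrho_{j+1}/2$ thus has measure $O(\theta^2)$, and the union of these $p$ sets has measure $O(\theta)$. Choose $p$, independently of $g$, so large that some $x\in\mathbb B_\delta$ lies outside this union and $(1+C_1)\theta<1/2$.

Compare the trajectory from this $x$ with another one, and suppose that $d\le\varrho_j$ at the beginning of $I_j$. As long as $d\le\varrho_{j+1}$ on $I_j$, we have $|y-y'|\le s_j$, and so
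$$
d\le s_j+C_1T_j(x)<\varrho_{j+1}.
$$
Thus $d\le\varrho_{j+1}$ on all of $I_j$. Induction on $j$ proves (B.7).

Take $\varrho=\delta/4$. Let $P$ consist of two disjoint finite $\varrho_0$-dense subsets of $\mathbb B_\delta$. Assign to these two subsets distinct targets lying in two parts of $\mathbb B_\delta$ at distance greater than $2\varrho$ from each other. By (B.7), no word of length at most $\varepsilon$ sends $P$ to these targets. As $\delta$ can be arbitrarily small, (ii) fails. This proves Theorem 3.2. ∎
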